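# Restricted Risk Measures and the Complexity of Epsilon Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Expanding the uncertainty set of the Conditional Value-at-Risk (CVaR) about its mean gives a distortion risk measure on affine random variables as long as the expanded set stays in the convex hull of the scenarios. We study how well the largest such expansion factor can be computed. For CVaR at level 1/2 and $N$ equally likely, centrally symmetric scenarios, a semidefinite program approximates it within $\sqrt{\pi\ln N}$. We prove that this ratio is optimal, leading constant included, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. Under the same assumption, our reduction shows that $2\ln N$ is the asymptotically optimal ratio for maximizing a convex quadratic form over $N$ symmetric slabs, and that $\Theta(\log n)$ is the optimal ratio for Boolean quadratic programming with zero diagonal. For scenarios without symmetry, the Exponential Time Hypothesis rules out approximating the expansion factor within $N^{o(1)}$ in polynomial time.

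## 1. Introduction

Coherent risk measures correspond to the uncertainty sets of robust optimization (Artzner et al., 1999; Bertsimas and Brown, 2009). Lagos, Espinoza, Moreno and Vielma (2015) observed that more sets become admissible when the axioms are imposed only on affine functions of a fixed random vector. They noted that detecting these sets can be intractable, and proposed *epsilon scalings* as a practical description. An epsilon scaling expands a classical set about its mean by a factor $\varepsilon$. Their experiments suggest that expansions of CVaR at level 1/2 reduce estimation error. Such an expansion satisfies the axioms exactly when $\varepsilon$ is at most a number $\varepsilon^*\ge1$ that depends on the sample. To use it as a risk measure on affine random variables, one must certify that $\varepsilon\le\varepsilon^*$.

In this paper we determine how much of the valid range can be certified efficiently for centrally symmetric samples, such as those produced by antithetic sampling. A semidefinite program finds a valid factor of at least $\varepsilon^*/\sqrt{\pi\ln N}$. Our main theorem is the matching lower bound. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, for no fixed $\gamma>0$ can a polynomial-time algorithm distinguish
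$$\varepsilon^*=1\qquad\text{from}\qquad \varepsilon^*\ge(1-\gamma)\sqrt{\pi\ln N}.$$
Symmetry is essential for the algorithm. For general samples, the Exponential Time Hypothesis forces every polynomial-time algorithm to err by some power of $N$.

Related containment problems are known to be hard. Iancu et al. (2015) proved NP-hardness of the optimal scaling between two comonotone risk measures on the whole space, and Kulmburg et al. (2024) studied the approximability of zonotope containment. The closest quantitative work concerns quadratic maximization. Nemirovski et al. (1999) obtained the ratio $2\ln(2N)$ over $N$ symmetric slabs, and Charikar and Wirth (2004) obtained $O(\log n)$ for Boolean quadratic programming. For the latter problem, Arora et al. (2005) proved hardness $(\log n)^c$ under quasi-polynomial reductions. The strongest bound we know is $(\log n)^{1-o(1)}$, due to Minzer and Zheng (2024). For the width of a point set, Brieden (2002) excluded constant ratios and Varadarajan et al. (2007) excluded $(\log N)^c$. Under the assumption of our main theorem, our reduction gives the optimal order for these three problems, and the optimal leading constant for slabs and for symmetric point sets.

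Our algorithm adapts the randomized rounding argument of Nemirovski et al. (1999). The lower bound uses Khot's (2002) smooth repetition of the clause–variable game. As in Guruswami et al. (2016) and Briët et al. (2017), the game is encoded by linear equations on signed tables. Two further steps make the bound sharp. A reweighting of Fourier coefficients shows that the largest table entries decay exponentially in the number of repetitions. We then replace the long code by a much smaller family of sign tests, built by hashing in the manner of Charikar et al. (2004). These tests attain the Gaussian maximal inequality asymptotically.

Section 2 gives the background. Section 3 contains the algorithm, and Section 4 proves its optimality and derives the consequences for quadratic maximization. Section 5 treats samples without symmetry, and Section 6 concludes.

## 2. Notation and Background on Epsilon Scalings and Complexity

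### 2.1. Notation

We write $[N]=\{1,\dots,N\}$, $x'$ for the transpose of $x$, and $\|x\|$ for its Euclidean norm.

A *sample* is a list $u^1,\dots,u^N\in\mathbb Q^d$ of equally likely scenarios that affinely spans $\mathbb R^d$, with $d\ge1$. Repetitions are allowed. We translate the sample so that its mean is zero, and call it *symmetric* if negation permutes the list.

A random variable is a vector $v\in\mathbb R^N$, and $\mathbb Ev$ is the average of its entries. The affine random variables form the space $\mathcal V=\{(x'u^i+x_0)_{i\in[N]}\}$. Those with mean zero form the subspace $\mathcal W=\{(x'u^i)_{i\in[N]}\}$.

### 2.2. Epsilon Scalings

Recall that $\mathrm{CVaR}_\delta(v)=\min_c\{c+\delta^{-1}\mathbb E(v-c)^+\}$. At level 1/2,
$$\mathrm{CVaR}_{1/2}(v)=\mathbb Ev+D(v),\qquad D(v):=\min_c\mathbb E|v-c|.$$
Its epsilon scaling is
$$\rho_\varepsilon(v):=\varepsilon\,\mathrm{CVaR}_{1/2}(v)+(1-\varepsilon)\mathbb Ev=\mathbb Ev+\varepsilon D(v).$$
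For every $\varepsilon\ge0$, this function is convex, positively homogeneous, translation equivariant, comonotone additive and law invariant. We call $\varepsilon$ *valid* if $\rho_\varepsilon$ is also monotone on $\mathcal V$, so that it is a distortion risk measure there. By Theorem 2.3 of Lagos et al. (2015), this means that its uncertainty set lies in the convex hull of the sample.

**Lemma 2.1.** *A factor $\varepsilon\ge0$ is valid if and only if $\varepsilon\le\varepsilon^*$, where*
$$1/\varepsilon^*=\max\{D(v):v\in\mathcal W,\ \max_iv_i\le1\}.\tag{1}$$
*We have $1\le\varepsilon^*\le N$. For a symmetric sample,*
$$1/\varepsilon^*=\max\{\mathbb E|v|:v\in\mathcal W,\ \|v\|_\infty\le1\}.\tag{2}$$

*Proof.* Monotonicity implies $\rho_\varepsilon(v)\le\max_iv_i$ on $\mathcal V$. Conversely, if this inequality holds and $v\le w$, then
$$\rho_\varepsilon(v)\le\rho_\varepsilon(w)+\rho_\varepsilon(v-w)\le\rho_\varepsilon(w).$$
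By translation equivariance it suffices to check the inequality on $\mathcal W$, which gives (1).

For $v\in\mathcal W$, the choice $c=\max_iv_i$ gives $D(v)\le\max_iv_i$. Also $D(v)\ge(\max_iv_i-\min_iv_i)/N\ge\max_iv_i/N$. For a symmetric sample, zero is a median of $v$ and $\max_iv_i=\|v\|_\infty$. ∎

### 2.3. The Clause–Variable Game

Consider a 3-CNF formula with three distinct variables in each clause. In the *$\ell$-fold game*, we draw $\ell$ independent pairs $(C_j,x_j)$, where $C_j$ is a uniform clause and $x_j$ is a uniform variable of $C_j$.

The first player sees the clauses and returns a satisfying assignment for each. The second player sees the variables and returns a value for each. They win if their $j$th answers agree on $x_j$ for every $j$. Randomization does not increase the best winning probability.

The following result combines the PCP theorem with Raz's (1998) parallel repetition theorem; see Feige (1998, Section 2).

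**Theorem 2.2.** *There is $\omega\in(0,1)$ such that it is NP-hard to distinguish satisfiable formulas from formulas whose $\ell$-fold game has winning probability at most $\omega^\ell$ for every $\ell$.*

We call formulas of the second kind *far from satisfiable*.

## 3. Certifying Epsilon Scalings for Symmetric Samples

Problem (2) maximizes a convex function. Replacing $xx'$ by a positive semidefinite matrix gives the relaxation
$$\kappa:=\max\Big\{\frac1N\sum_{i=1}^N\sqrt{(u^i)'Xu^i}\ :\ X\succeq0,\ \ (u^i)'Xu^i\le1\ \ \forall i\in[N]\Big\}.\tag{3}$$
This is a semidefinite program, since each square root can be replaced by a variable $y_i$ with $y_i^2\le(u^i)'Xu^i$.

**Proposition 3.1.** *For every symmetric sample,*
$$1/\kappa\le\varepsilon^*\le\sqrt{\pi\ln N}\,/\kappa.$$
*For every fixed $\gamma>0$, a valid factor of at least $\varepsilon^*/((1+\gamma)\sqrt{\pi\ln N})$ can therefore be computed in polynomial time.*

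*Proof.* Taking $X=xx'$ gives $\kappa\ge1/\varepsilon^*$.

Now let $X$ be optimal, let $x$ be a centered Gaussian vector with covariance $X$, and put $v_i=x'u^i$. By (2),
$$\frac{\varepsilon^*}{N}\sum_i|v_i|\le\max_iv_i.$$
The left side has expectation $\varepsilon^*\sqrt{2/\pi}\,\kappa$. The right side is a maximum of $N$ centered Gaussians of variance at most one, so its expectation is at most $\sqrt{2\ln N}$. This proves the upper bound.

The feasible set of (3) is bounded because the sample spans $\mathbb R^d$. It has nonempty interior, with inner and outer radii of polynomial encoding length. Since $\kappa\ge1/N$, the ellipsoid method finds a number in $[\kappa,(1+\gamma)\kappa]$ in polynomial time. We return its reciprocal. ∎

## 4. Optimality of the Certificate

To match Proposition 3.1, we construct samples with the following behavior. A satisfying assignment produces a random variable whose values are all $\pm1$. If the formula is far from satisfiable, then every nonzero element of $\mathcal W$ has a ratio of maximum to mean absolute value at least as large, asymptotically, as that of $N$ independent Gaussians. We need two lemmas.

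### 4.1. A Linear Space of Flat Tables

Fix a formula with $m\ge2$ clauses and an integer $t\ge1$. Truth values are written as $\pm1$.

For a tuple of clauses $C=(C_1,\dots,C_t)$, a *label* is a tuple $\sigma=(\sigma_1,\dots,\sigma_t)$, where $\sigma_j$ assigns values to the variables of $C_j$. Different coordinates need not agree on shared variables, so there are $8^t$ labels. A label is *satisfying* if each $\sigma_j$ satisfies $C_j$.

We write $S\subseteq C$ when $S=(S_1,\dots,S_t)$ and each $S_j$ is a subset of the variables of $C_j$. The corresponding character is
$$\chi_S(\sigma)=\prod_{j=1}^t\prod_{x\in S_j}\sigma_j(x).$$
Introduce one real coordinate $z_S$ for each tuple $S$ contained in some $C$. The same coordinate serves every $C$ that contains $S$. Define the *table* of $C$ by
$$a_C(\sigma):=8^{-t}\sum_{S\subseteq C}z_S\chi_S(\sigma).$$
Let $Z$ be the linear space of all $z$ such that $a_C(\sigma)=0$ for every $C$ and every non-satisfying label $\sigma$.

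If $\sigma^*$ satisfies the formula, put $z_S=\prod_j\prod_{x\in S_j}\sigma^*(x)$. Each $a_C$ is then the indicator of the label induced by $\sigma^*$, so $z\in Z$. In the opposite case, the tables have small entries on average.

**Lemma 4.1.** *Let $\alpha=(1-\omega)/4$ and $\theta=1-\alpha^2$. If the formula is far from satisfiable, then every $z\in Z$ with $\|z\|_\infty\le1$ satisfies*
$$\mathbb E_C\|a_C\|_\infty^2\le\theta^t,$$
*where $C$ is a uniform tuple of clauses.*

*Proof.* Given $C$, form a random tuple $R$ as follows. Put each $j\in[t]$ in a set $J$ independently with probability $\alpha$. For $j\in J$, let $R_j$ be a uniform variable of $C_j$. For $j\notin J$, let $R_j=C_j$. Labels of $R$ and the relation $S\subseteq R$ are defined as for $C$.

Define the weights
$$w_0=\frac{1-4\alpha}{1-\alpha},\qquad w_1=\frac{1-4\alpha/3}{1-\alpha},\qquad w_2=w_3=\frac1{1-\alpha}.$$
For a label $\tau$ of $R$, put
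$$b_R(\tau):=\mathbb E_{S\subseteq R}\Big[z_S\,\chi_S(\tau)\prod_{j\notin J}w_{|S_j|}\Big],$$
where $S$ is uniform. This table depends on $C$ only through $R$.

Fix $C$ and average over $R$. In coordinate $j$, the total weight of a subset $S_j$ is

- $(1-\alpha)w_0/8+\alpha/2$ if it is empty;
- $(1-\alpha)w_1/8+\alpha/6$ if it is a singleton;
- $(1-\alpha)w_2/8$ otherwise.

All three numbers equal $1/8$. The coordinates are independent, so for every label $\sigma$ of $C$,
$$a_C(\sigma)=\mathbb E_{R\mid C}\,b_R(\sigma|_R).\tag{4}$$

Since $\alpha\le1/4$,
$$\frac{w_0^2+3w_1^2+4w_2^2}{8}=1+\frac{5\alpha^2}{3(1-\alpha)^2}\le1+3\alpha^2.$$
Parseval's identity and $|z_S|\le1$ therefore give
$$\sum_\tau b_R(\tau)^2=\mathbb E_{S\subseteq R}\Big[z_S^2\prod_{j\notin J}w_{|S_j|}^2\Big]\le(1+3\alpha^2)^t.\tag{5}$$

We now define two strategies. Given $C$, the first player chooses a satisfying label $\sigma(C)$ with $|a_C(\sigma(C))|=\|a_C\|_\infty$. One exists because $z\in Z$. Given $R$, the second player chooses each label $\tau$ with probability at least $b_R(\tau)^2/(1+3\alpha^2)^t$, which is possible by (5). By (4) and Jensen's inequality,
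$$\mathbb P\big(\tau=\sigma(C)|_R\big)\ge(1+3\alpha^2)^{-t}\,\mathbb E_C\|a_C\|_\infty^2.$$

Condition on $J$ and on the clauses outside $J$. The two strategies then play the $|J|$-fold game, and they win whenever $\tau=\sigma(C)|_R$. The probability of this event is thus at most
$$\mathbb E\,\omega^{|J|}=(1-\alpha(1-\omega))^t=(1-4\alpha^2)^t.$$
Finally, $(1+3\alpha^2)(1-4\alpha^2)\le1-\alpha^2$. ∎

The reweighting costs a factor that is quadratic in $\alpha$, while the game gains a factor that is linear in $\alpha$. This is what allows $\alpha$ to be a constant and the decay to be exponential in $t$.

### 4.2. Scenarios that Detect Flat Tables

The next lemma supplies the scenarios. It is proved in the appendix.

**Lemma 4.2.** *For every $\gamma\in(0,1)$ there are integers $L,r\ge2$ and a number $\beta>0$ with the following property. Let $\Sigma$ be a finite set, and let $k$ and $|\Sigma|$ be powers of two with $k\le|\Sigma|$. There is a list $\Phi$ of $L^k(2^L|\Sigma|)^r$ vectors in $\{\pm1\}^\Sigma$, computable in time polynomial in its length, such that for every $a\in\mathbb R^\Sigma$:*

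1. $\mathbb E_{\varphi\in\Phi}(\varphi'a)^2=\|a\|^2$.
2. *If $k\|a\|_\infty^2\le\beta\|a\|^2$, then*
$$\max_{\varphi\in\Phi}\varphi'a\ge(1-\gamma)\sqrt{2k\ln L}\,\|a\|,\qquad \mathbb E_{\varphi\in\Phi}|\varphi'a|\le(1+\gamma)\sqrt{2/\pi}\,\|a\|.$$

The length of $\Phi$ is exponential in $k$ but only polynomial in $|\Sigma|$. We can therefore take many more than $k$ labels with a negligible effect on $\ln|\Phi|$.

### 4.3. The Reduction

Fix $\gamma$ and the constants of Lemma 4.2. Constants in $O(\cdot)$ may depend on $\gamma$ in this subsection.

Given a power of two $k\ge2$, let $t$ be the least integer with $\theta^t\le k^{-3}$. Then $t=O(\log k)$, and $8^t\ge k$ because $\theta\ge15/16$. Identify the labels of each tuple $C$ with a fixed set $\Sigma$ of size $8^t$, and take $\Phi$ from Lemma 4.2.

For every $C$, list the following linear functions on $Z$:
$$z\mapsto\pm\varphi'a_C\quad(\varphi\in\Phi),\qquad\qquad z\mapsto\pm z_S\quad(S\subseteq C).\tag{6}$$
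If $Z=\{0\}$, the formula is unsatisfiable and we are done. Otherwise, compute a rational basis of $Z$ and express the functions (6) in it. Their coefficient vectors form a symmetric sample, which spans because the coordinates $z_S$ determine $z$. Its size is $N=2m^t(|\Phi|+8^t)$, so
$$\ln N=k\ln L+O(\log k\,\log m).\tag{7}$$
The construction takes time polynomial in $N$.

**Proposition 4.3.** *If the formula is satisfiable, then $\mathcal W$ contains a vector in $\{\pm1\}^N$. If it is far from satisfiable, then every $v\in\mathcal W$ with $\|v\|_\infty\le1$ satisfies*
$$\mathbb E|v|\le\frac{1+\gamma}{(1-\gamma)\sqrt{\pi k\ln L}}+O(k^{-1}),\qquad \mathbb Ev^2\le\frac1{2(1-\gamma)^2k\ln L}+O(k^{-2}).$$

*Proof.* A satisfying assignment gives a point with $z_S=\pm1$ and with every table the indicator of one label. All the functions (6) equal $\pm1$ there.

Now suppose the formula is far from satisfiable, and let $z\in Z$ represent $v$. Then $\|z\|_\infty\le1$, so Lemma 4.1 gives $\mathbb E_C\|a_C\|_\infty^2\le k^{-3}$. Call $C$ *flat* if $k\|a_C\|_\infty^2\le\beta\|a_C\|^2$.

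If $C$ is flat, Lemma 4.2 and the bounds $|\varphi'a_C|\le1$ give
$$\|a_C\|\le\frac1{(1-\gamma)\sqrt{2k\ln L}},\qquad \mathbb E_\varphi|\varphi'a_C|\le\frac{1+\gamma}{(1-\gamma)\sqrt{\pi k\ln L}}.$$
Together with part 1 of that lemma, these give the two main terms.

If $C$ is not flat, then
$$\big(\mathbb E_\varphi|\varphi'a_C|\big)^2\le\mathbb E_\varphi(\varphi'a_C)^2=\|a_C\|^2\le(k/\beta)\|a_C\|_\infty^2.$$
After averaging over $C$, these tuples contribute $O(k^{-1})$ to $\mathbb E|v|$ and $O(k^{-2})$ to $\mathbb Ev^2$.

The scenarios $\pm z_S$ have values in $[-1,1]$. They form a fraction at most $8^t/L^k\le k^{O(1)}2^{-k}=O(k^{-2})$ of the sample. ∎

We can now prove the main result.

**Theorem 4.4.** *Fix $\gamma_0\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, no polynomial-time algorithm distinguishes, for all large $N$, symmetric samples with*
$$\varepsilon^*=1\qquad\text{from those with}\qquad\varepsilon^*\ge(1-\gamma_0)\sqrt{\pi\ln N}.$$
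*Moreover, for every constant $K>1$, it is NP-hard to distinguish symmetric samples with $\varepsilon^*=1$ from those with $\varepsilon^*\ge K$.*

*Proof.* Let $k$ be the least power of two exceeding $A\ln m\ln\ln m$, where $A$ is a constant. For large $m$ we have $\ln k\le2\ln\ln m$. By (7), a sufficiently large $A$ ensures
$$\ln N\le(1+\gamma)k\ln L,\qquad N=m^{O(\log\log m)}.$$

If the formula is satisfiable, Proposition 4.3 and (2) give $\varepsilon^*=1$. If it is far from satisfiable, take $\gamma$ small in terms of $\gamma_0$. For large $m$, every $v\in\mathcal W$ with $\|v\|_\infty\le1$ then satisfies
$$\mathbb E|v|\le\frac1{(1-\gamma_0)\sqrt{\pi\ln N}},\qquad\mathbb Ev^2\le\frac1{(1-\gamma_0)\,2\ln N}.\tag{8}$$
The first bound gives $\varepsilon^*\ge(1-\gamma_0)\sqrt{\pi\ln N}$. A distinguishing algorithm would therefore solve the problem of Theorem 2.2 in time $m^{O(\log\log m)}$.

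For the last statement, take $k$ to be a large constant. Then $t$ is constant and the reduction runs in polynomial time. ∎

**Remark 4.1.** To imitate $\mathrm{CVaR}_\delta$ under Gaussian returns, Lagos et al. (2015, Corollary 5.2) scale $\mathrm{CVaR}_{1/2}$ by a factor asymptotic to $\sqrt{\pi\ln(1/\delta)}$. The threshold above is their factor at $\delta=1/N$.

**Remark 4.2.** For $v\in\mathcal W$,
$$\delta\,\mathrm{CVaR}_\delta(v)=\min_c\mathbb E\big[(1-\delta)(v-c)^++\delta(c-v)^+\big].$$
This lies between $\min\{\delta,1-\delta\}D(v)$ and $\max\{\delta,1-\delta\}D(v)$. Hence, under the assumption of Theorem 4.4, the optimal ratio for scalings of $\mathrm{CVaR}_\delta$ on symmetric samples is $\Theta(\sqrt{\log N})$ for every fixed $\delta\in(0,1)$.

### 4.4. Consequences for Quadratic Maximization

The second bound in (8) applies to three classical problems.

**Corollary 4.5.** *Fix $c\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, no polynomial-time algorithm approximates, on all large instances:*

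1. *$\max\{x'Qx:|x'u^i|\le1\ \forall i\in[N]\}$, with $Q$ positive definite, within $2c\ln N$;*
2. *the Euclidean width of a centrally symmetric list of $N$ points within $c\sqrt{2\ln N}$;*
3. *$\max\{y'Ay:y\in\{\pm1\}^n\}$, with $A$ of zero diagonal, within $c\ln n$.*

*Proof.* Use the samples of Theorem 4.4 with $\gamma_0$ small, and let $\eta=1/((1-\gamma_0)2\ln N)$.

For 1, take $Q=N^{-1}\sum_iu^i(u^i)'$, so that $x'Qx=\mathbb Ev^2$. The optimum is $1$ in the satisfiable case and at most $\eta$ in the other.

For 2, a rational change of coordinates makes $Q$ as close to the identity as desired. The width of the sample is $2/\max\{\|x\|:|x'u^i|\le1\ \forall i\}$.

For 3, let $P$ be the orthogonal projection of $\mathbb R^N$ onto $\mathcal W$, and put
$$f(v)=\|Pv\|^2/N-\|v-Pv\|^2.$$
In the satisfiable case, $f=1$ at some point of $\{\pm1\}^N$. In the other case, take $v\in[-1,1]^N$ and put $s=\|v-Pv\|$. Then $\|Pv\|_\infty\le1+s$, so
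$$f(v)\le\eta(1+s)^2-s^2\le\eta/(1-\eta).$$
Replace each $v_i$ by the average of $T=N\lceil\ln N\rceil^2$ sign variables. The matrix of $f$ has trace at most $N$ in absolute value. Deleting the diagonal of the new form therefore changes its values by at most $N/T=o(\eta)$. There are $n=NT$ variables, and $\ln n=(2+o(1))\ln N$. ∎

Parts 1 and 2 match the ratio $2\ln(2N)$ of Nemirovski et al. (1999) and its square root. Part 3 matches the order of the ratio of Charikar and Wirth (2004).

## 5. Samples without Symmetry

Without symmetry, the constraints in (1) are one-sided and can express nonnegativity of large probability tables. This makes the problem much harder. We use the Exponential Time Hypothesis (ETH) of Impagliazzo and Paturi (2001): for some $c_0>0$, 3-SAT on $n$ variables cannot be decided in time $O(2^{c_0n})$.

Encoding provers by probability tables in a quadratic program goes back to Bellare and Rogaway (1995). We also borrow, from the reduction of OpenAI (2026) for the closest vector problem, the idea of splitting one table of polynomial values clause by clause. Here nonnegativity allows a short collision argument.

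Fix an integer $h\ge1$ and a 3-CNF formula with $n$ variables and $O(n^3)$ clauses. Let $\mathbb F$ be the field with $q=2^{\lceil n/2^h\rceil}$ elements, viewed as bit strings. An assignment can be stored as a function $\{0,1\}^h\to\mathbb F$. Variable $i$ is then a designated bit, written $\mathrm{bit}_i$, of the value at a point $s_i\in\{0,1\}^h$.

Let $\mathcal P$ be the polytope of all collections of the following probability distributions, indexed by $s,y\in\mathbb F^h$, variables $i$ and clauses $C$:

- $\mu_s$ on $\mathbb F$;
- $\mu_{s,i}$ on $\mathbb F\times\{0,1\}$, with first marginal $\mu_s$;
- $\mu_{s,C}$ on pairs $(w,\sigma)$, with $w\in\mathbb F$ and $\sigma$ a satisfying assignment of $C$, such that $(w,\sigma(i))$ has law $\mu_{s,i}$ for every variable $i$ of $C$;
- $\nu_{i,y}$ on univariate polynomials $g$ over $\mathbb F$ of degree at most $h$, such that $(g(\tau),\mathrm{bit}_i(g(0)))$ has law $\mu_{s_i+\tau y,\,i}$ for every $\tau\ne0$.

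This polytope has $M=O(n^3q^{2h+1})$ nonnegative coordinates, subject to linear equations.

For $s\in\mathbb F^h$ and each of the $q$ additive characters $\chi:\mathbb F\to\{\pm1\}$, define the linear function $\psi_{s,\chi}(p)=\sum_w\mu_s(w)\chi(w)$. On $\mathcal P$ it takes values in $[-1,1]$.

**Lemma 5.1.** *If the formula is satisfiable, then all the $\psi_{s,\chi}$ equal $\pm1$ at some point of $\mathcal P$. Otherwise, every $p\in\mathcal P$ satisfies*
$$\mathbb E_{s,\chi}\,\psi_{s,\chi}(p)^2\le\eta^2,\qquad\text{where }\eta:=\sqrt{6nh/(q-1)}.$$

*Proof.* Extend a satisfying assignment to a multilinear polynomial on $\mathbb F^h$. Its values, its restrictions to lines and the assignment itself define point masses that meet all the conditions. This proves the first claim.

For the second, draw $g$ and $\tilde g$ independently from $\nu_{i,y}$. If their designated bits at zero differ, they agree at no more than $h$ points. For uniform $y$ and uniform $\tau\ne0$, the point $s_i+\tau y$ is uniform. Therefore
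$$\mathbb E_s\sum_w\mu_{s,i}(w,0)\,\mu_{s,i}(w,1)\le\frac h{q-1}.\tag{9}$$

Fix $s$ and $w$. Give each variable $i$ a value of largest mass under $\mu_{s,i}(w,\cdot)$. This assignment violates some clause $C$, and every satisfying assignment of $C$ differs from it in one of at most three variables. By the condition on $\mu_{s,C}$, some variable of $C$ has mass at least $\mu_s(w)/3$ on its other value. Its chosen value has mass at least $\mu_s(w)/2$. Hence
$$\mu_s(w)^2\le6\sum_i\mu_{s,i}(w,0)\,\mu_{s,i}(w,1).$$
Sum over $w$, average over $s$ and apply (9). The claim follows because $\mathbb E_\chi\psi_{s,\chi}(p)^2=\sum_w\mu_s(w)^2$. ∎

**Theorem 5.2.** *Assume ETH. For every $K\ge1$ there is $c>0$ such that no algorithm with running time $O((\text{input length})^K)$ distinguishes, for all large $N$, samples with $\varepsilon^*\le8$ from samples with $\varepsilon^*\ge N^c$. In particular, no polynomial-time algorithm approximates $\varepsilon^*$ within $N^{o(1)}$ on general samples.*

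*Proof.* Take $n$ large enough that $\eta\le1/2$. If $\mathcal P$ is empty, the formula is unsatisfiable.

Otherwise, maximize each coordinate over $\mathcal P$ by linear programming, and let $p^0$ be the average of the $M$ maximizers. Delete the coordinates that vanish on $\mathcal P$. Every remaining coordinate satisfies $p_j^0>0$, and $0\le p_j\le Mp_j^0$ on $\mathcal P$.

If $\mathbb E_{s,\chi}\psi_{s,\chi}(p^0)^2>\eta^2$, the formula is satisfiable by Lemma 5.1. So assume the opposite inequality. Let $X$ be the solution space of the homogeneous equations of $\mathcal P$ on the remaining coordinates. If $X=\{0\}$, then $\mathcal P=\{p^0\}$ and the formula is unsatisfiable.

In the remaining case, form a sample from these linear functions on $X$:

- for each coordinate $j$, one copy of $-x_j/p_j^0$ and $M$ copies of $x_j/(Mp_j^0)$;
- for each $(s,\chi)$, $qM^2$ copies of each of $\pm\psi_{s,\chi}(x)/2$.

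They sum to zero and determine $x$. They are all at most one exactly when $p^0+x\in\mathcal P$: the functions $-x_j/p_j^0$ enforce nonnegativity, and the other inequalities then hold automatically.

The first group has at most $2M^2$ members. When $p^0+x\in\mathcal P$, their absolute values sum to at most $2M^2$. Thus the first group contributes at most $1/q$ to $\mathbb E|v|$, and the second group contains at least half of the sample.

If the formula is unsatisfiable, Lemma 5.1 applies to both $p^0$ and $p^0+x$. It gives
$$D(v)\le\mathbb E|v|\le\eta+1/q\le2\eta,$$
so $\varepsilon^*\ge1/(2\eta)$ by (1).

If the formula is satisfiable, choose $p^0+x$ at which every $\psi_{s,\chi}$ is $\pm1$. Then $\mathbb E_{s,\chi}|\psi_{s,\chi}(x)|\ge1-\eta$. The second group consists of opposite pairs, so zero minimizes its total absolute deviation. Therefore $D(v)\ge(1-\eta)/4\ge1/8$, and $\varepsilon^*\le8$.

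For large $n$ we have $q\le N\le q^{10h}$, and so
$$1/(2\eta)\ge q^{1/3}\ge N^{1/(30h)}.$$
The reduction takes time $q^{O(h)}$, with an absolute constant in the exponent. A distinguishing algorithm for $c=1/(30h)$ would thus decide 3-SAT in time $2^{O(Khn/2^h)}$. For $h$ large in terms of $K$, this contradicts ETH. ∎

## 6. Conclusions

Restricting the axioms to affine random variables admits new risk measures, but recognizing them is hard even within the one-parameter family of scalings of $\mathrm{CVaR}_{1/2}$. In particular, unless $\mathrm P=\mathrm{NP}$, no characterization of restricted distortion risk measures gives a polynomial-time test on this family. For symmetric samples, and unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, program (3) has the asymptotically best possible guarantee. For general samples, ETH forces a polynomial loss.

These are worst-case statements, and samples drawn from a particular distribution may be easier. We have not proved the threshold $\sqrt{\pi\ln N}$ under $\mathrm P\ne\mathrm{NP}$ alone. We also leave open whether the exponent in Theorem 5.2 can be made independent of the running time.

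## Appendix A. Proof of Lemma 4.2

Let $g_1,g_2,\dots$ be independent standard Gaussians. Choose $L\ge2$ such that
$$\mathbb E\max_{l\le L}g_l\ge(1-\gamma/2)\sqrt{2\ln L}.$$

Embed $\Sigma$ in the field with $2^L|\Sigma|$ elements, and take a uniform polynomial of degree less than $r$ over that field. Its values on $\Sigma$ are uniform and $r$-wise independent. From disjoint bits of the value at $\sigma$, read a bucket $B(\sigma)\in[k]$ and signs $\xi_1(\sigma),\dots,\xi_L(\sigma)$.

For each polynomial and each $\lambda\in[L]^k$, put in $\Phi$ the vector
$$\varphi(\sigma)=\xi_{\lambda_{B(\sigma)}}(\sigma).$$
The list has the stated length. For fixed $\lambda$, the entries of $\varphi$ are $r$-wise independent uniform signs, which proves part 1.

For part 2, assume $\|a\|=1$ and define $Y^j\in\mathbb R^L$ by
$$Y_l^j=\sqrt k\sum_\sigma a(\sigma)\,\mathbf 1\{B(\sigma)=j\}\,\xi_l(\sigma).$$
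For a fixed polynomial we can optimize $\lambda$ separately in each bucket. Averaging over polynomials gives
$$\max_{\varphi\in\Phi}\varphi'a\ge\frac1{\sqrt k}\sum_{j=1}^k\mathbb E\max_{l\le L}Y_l^j.\tag{10}$$

Consider any sequence of choices of $(r,\beta,k,\Sigma,a,j,\lambda)$ with $r\to\infty$, $\beta\to0$ and $k\|a\|_\infty^2\le\beta$. The summand of $Y^j$ indexed by $\sigma$ is centered, has covariance $a(\sigma)^2I$, and has entries bounded by $\sqrt\beta$. Its joint cumulants of order $p\ge3$ are $O_p(\beta^{(p-2)/2}a(\sigma)^2)$.

If the summands were fully independent, all cumulants of $Y^j$ of order at least three would therefore tend to zero. Every mixed moment would converge to that of $(g_1,\dots,g_L)$. Moments of order at most $r$ are the same under $r$-wise independence. By the method of moments, $Y^j$ converges in law to $(g_1,\dots,g_L)$. The same argument shows that, for fixed $\lambda$, $\varphi'a$ converges in law to $g_1$.

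Second moments are bounded, so uniform integrability gives
$$\mathbb E\max_lY_l^j\to\mathbb E\max_lg_l,\qquad\mathbb E|\varphi'a|\to\sqrt{2/\pi}.$$
The sequence was arbitrary. Hence there are $r$ and $\beta$, depending only on $\gamma$, for which
$$\mathbb E\max_lY_l^j\ge(1-\gamma)\sqrt{2\ln L},\qquad\mathbb E|\varphi'a|\le(1+\gamma)\sqrt{2/\pi}$$
for all admissible $k,\Sigma,a,j,\lambda$. Substituting the first bound in (10), and averaging the second over $\lambda$, proves part 2. ∎
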